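# EXACT SOLUTION OF BOUND CONSTRAINED CONVEX QUADRATIC PROGRAMS AND LINEAR PROGRAMS IN $O(n^{3/2}\log(n+\kappa))$ NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a monotone linear complementarity problem with $n$ complementary pairs can be solved exactly, in real arithmetic, with $O(n^{3/2}\log(n+\kappa))$ Newton steps and Gaussian eliminations. Here $\kappa$ is the circuit imbalance of the coefficient matrix. The bound is independent of the right-hand side and requires neither strict complementarity nor a starting point. It covers convex quadratic minimization with bound constraints. For linear programs, it lowers the power of $n$ from $7/2$ in the bound of Vavasis and Ye, and from $5/2$ in that of Dadush, Huiberts, Natura, and Végh, to $3/2$. Combined with a known approximate solver, the method solves linear programs deterministically in $O(n^{3.38}\log(n+\kappa))$ arithmetic operations. This improves the bound of Dadush, Natura, and Végh by a factor equal to the number of equations. The main tool is a procedure that identifies active indices while shortening the gaps between the unknown magnitudes of the solution components.

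**Key Words.** Newton's method, diagonal scaling, interior-point method, identification of active constraints, degeneracy, circuit imbalance, linear programming.

## 1 Introduction

Our starting point is the problem

$$\text{minimize } f(x):=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad l\le x\le u, \tag{P}$$

where $H\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite and the bounds $l\le u$ are finite.

The affine-scaling methods of Coleman and Li [4] apply Newton's method to a diagonally scaled form of the optimality conditions, also for nonquadratic $f$. Their fast convergence can be lost at degenerate indices, where a slack and its multiplier both vanish. Heinkenschloss, Ulbrich, and Ulbrich [14] restored it by changing the scaling. Kanzow and Klug [17] based the scaling on an explicit identification of these indices, using the technique of Facchinei, Fischer, and Kanzow [10].

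That identification is local. It is guaranteed only when the error is small compared with the smallest nonzero slack or multiplier at the solution, and this number can be arbitrarily small even for fixed $H$. We ask how many Newton steps are needed to identify the active indices from scratch, uniformly in $c$, $l$, and $u$.

We study this question for monotone linear complementarity problems. They include (P) as well as the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Gx=h,\ x\ge0, \tag{LP}$$

with $G\in\mathbb R^{m\times n}$ of rank $m$.

For (LP), bounds that depend only on the matrix go back to Tardos [21]. Vavasis and Ye [22] gave an interior-point method that ends with an exact solution after $O(n^{7/2}\log(n+\bar\chi))$ iterations, where $\bar\chi$ is the maximum of $\|G_B^{-1}G\|$ over all bases $B$; see also Monteiro and Tsuchiya [19]. Dadush, Huiberts, Natura, and Végh [7] improved this to

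$$O\big(n^{5/2}\log n\,\log(n+\bar\chi^*)\big)$$

iterations, where $\bar\chi^*$ is the infimum of $\bar\chi$ over all positive column scalings. Dadush, Natura, and Végh [9] reduced (LP) to $O(mn)$ approximate linear programs. With the solver of van den Brand [2], their method takes $O(mn^{3.38}\log(n+\bar\chi^*))$ arithmetic operations. Later work [1, 8] measures the effort by the number of nearly straight pieces of the central path. When $m$ and $n-m$ are of order $n$, we know of no bounds that are logarithmic in $\bar\chi$ and have smaller powers of $n$ than those of [7, 9].

Tardos's theorem was extended to strictly convex quadratic programs by Granot and Skorin-Kapov [13]. Cui, Li, and Miao [6] treat separable convex quadratic programs, with a bound that is also independent of the quadratic weights.

Our results are stated in terms of the circuit imbalance $\kappa$ of the coefficient matrix, defined in Section 2. They hold in the unit-cost real number model, and $\kappa$ need not be known.

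* Every monotone linear complementarity problem can be solved exactly, or recognized as unsolvable, with $O(n^{3/2}\log(n+\kappa))$ Newton steps and Gaussian eliminations (Theorem 6.1). For (P), $\kappa$ depends only on $H$. For (LP), it can be replaced by $\bar\chi^*$.
* With a theorem of Jiang, Kyng, and Zöcklein [16], a randomized version takes an expected number of $O(n^{\omega+1}\log(n+\kappa))$ operations. Here $\omega>2$ is any exponent for which matrices can be multiplied in $O(n^\omega)$ operations (Theorem 7.3).
* With the solver of [2], (LP) is solved deterministically in $O(n^{3.38}\log(n+\bar\chi^*))$ operations, by way of $O(n)$ approximate linear programs for each trial value of the condition number (Theorem 7.3).

The following heuristic explains where a factor $n$ can be saved. A solution has at most $n$ different nonzero magnitudes. The barrier parameter is a product of a slack and a multiplier, so about $n^2$ of its values may be critical. Accordingly, the analyses in [7, 19, 22] count events attached to pairs of indices. If the magnitudes formed a geometric progression, there would be only $O(n)$ different products. We therefore apply Newton's method to modified data in which the large gaps between magnitudes have been shortened.

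The difficulty is that the magnitudes are unknown, since they may be hidden by cancellation in the data. Our method collects candidates as it proceeds. A candidate need not be close to any true magnitude, but we show that the candidates interlace with the true magnitudes. Hence there are at most $2n$ of them.

Several ingredients have predecessors. Frank and Tardos [11] replace data in advance by equivalent data of bounded size, using Diophantine approximation and a rational matrix. Ordering the variables by size is the basis of the layered steps in [22], and proximity arguments with circuits are central to [9, 21]. Chubanov [3] uses scalings that record upper bounds on a solution. The new parts are the adaptive compression and its analysis in Sections 4 and 5.

Section 2 sets up the problem class, and Section 3 gives an approximate identification procedure. Section 4 builds the exact identification method from it, and Section 5 contains the analysis. Exact solutions are obtained in Section 6. Section 7 treats the arithmetic complexity, and Section 8 lists limitations and open questions.

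**Notation.** Inequalities, absolute values, and products of vectors are taken componentwise, and so are scalar functions applied to vectors. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean or spectral norm. The submatrix of $A$ with columns in $B$ is $A_B$. For $z=(x,s)\in\mathbb R^{2n}$, the indices $i$ and $n+i$ form a *pair*, and $j'$ denotes the partner of $j$. A *transversal* contains exactly one index of each pair. We put

$$Q(z):=x^Ts,\qquad [z,w]:=\sum_{j=1}^{2n}z_jw_{j'},$$

so that $Q(z+w)=Q(z)+[z,w]+Q(w)$.

## 2 Complementarity Problems and Elementary Vectors

Let $A\in\mathbb R^{n\times2n}$ have rank $n$, let $b\in\mathbb R^n$, and put $W:=\ker A$. We study the problem

$$\text{find } z\in\mathbb R^{2n}\text{ with}\quad Az=b,\quad z\ge0,\quad Q(z)=0. \tag{C}$$

We assume throughout that (C) is *monotone*, which means that $Q\ge0$ on $W$. A solution is *basic* if the columns of $A$ in its support are linearly independent.

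**Lemma 2.1** *If $Az=b$ for some $z\ge0$, then* (C) *has a basic solution.*

**Proof.** Write $A=(A^x,A^s)$. If $(v,-v)\in W$, monotonicity gives $v=0$, so $A^x-A^s$ is nonsingular. Expanding its determinant by columns shows that $A_J$ is nonsingular for some transversal $J$. After exchanging partners, (C) therefore has the standard form $s=Mx+q$ with $M+M^T$ positive semidefinite. Such a problem is solvable whenever it is feasible [5, Theorem 3.1.2].

A solution of minimal support is basic. Otherwise we could move it along a kernel vector within its support until a further component vanishes. □

We next recall the condition number used in [7, 9].

**Definition 2.2** A nonzero vector $g$ of a subspace $V$ is *elementary* if its support is minimal among the nonzero vectors of $V$. The *circuit imbalance* $\kappa(V)$ is the largest ratio $|g_i/g_j|$ of two nonzero components of an elementary vector. We set $\kappa(\{0\}):=1$ and $\kappa:=\kappa(W)$.

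The following facts are standard; see [7, 20].

**Lemma 2.3** *Let $V=\ker G$, where $G$ has full row rank.*

(a) *Every $v\in V$ is a sum of at most $\dim V$ elementary vectors $g^k$ such that each nonzero $g^k_j$ has the sign of $v_j$. In particular, $|g^k|\le|v|$.*

(b) *The number $\kappa(V)$ is the maximum of $1$ and the absolute values of the entries of all tableaux $G_B^{-1}G$.*

(c) *We have $\kappa(V\times V^\perp)=\kappa(V)$.*

(d) *Deleting columns of $G$ does not increase $\kappa(V)$. Appending the negative of a column to $G$, or the negative of a coordinate to the vectors of $V$, leaves it unchanged.*

**Proof.** Part (a) is Carathéodory's theorem for the cone of vectors in $V$ whose signs conform to $v$. The extreme rays of this cone are elementary.

Each nonbasic column of a tableau defines an elementary vector with entry $1$ at that column. Conversely, if $g$ is elementary and $g_j=1$, then $g$ arises in this way from any basis containing $\operatorname{supp}g\setminus\{j\}$. This proves (b).

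The nonbasic parts of the tableaux for $V^\perp$ are the negative transposes of those for $V$, and an elementary vector of a product lies in one factor. This proves (c).

In (d), the nonzero entries of a new elementary vector are, up to sign, entries of one old elementary vector, unless the new vector consists of two equal entries. □

The optimality conditions of (P) have the form (C), with $2n$ pairs. With slacks $x^1=x-l$ and $x^2=u-x$ and multipliers $s^1,s^2$, the equations are

$$x^1+x^2=u-l,\qquad Hx^1-s^1+s^2=-c-Hl. \tag{1}$$

On the kernel, $Q$ equals $(x^1)^THx^1\ge0$. By Lemma 2.3(d), the circuit imbalance is $\kappa_H:=\kappa(\ker(H,-I))$.

For (LP), let $V=\ker G$ and $Gx^0=h$. The optimality conditions are (C) with the affine set $(x^0,c)+V\times V^\perp$. Here $Q$ vanishes on $W$, and $\kappa=\kappa(V)\le\bar\chi$.

## 3 Approximate Identification of Active Indices

This section provides the subroutine in which all Newton steps take place. In each pair, it finds one index at which every approximate solution is small relative to a given scaling. We fix numbers

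$$\Gamma\ge1600n^2,\qquad\varepsilon:=\Gamma^{-8}.$$

**Definition 3.1** A *scaling vector* is a positive $d\in\mathbb R^{2n}$ for which $d_jd_{j'}$ is independent of $j$. Given $p\in\mathbb R^{2n}$, we call $y$ an *approximate solution* for $(d,p)$ if

$$0\le y\le\Gamma d,\qquad Q(y)=0,\qquad|y-p-v|\le\Gamma\varepsilon d\ \text{ for some }v\in W.$$

A transversal $J$ is *safe* for $(d,p)$ if $y_j\le\Gamma^{-2}d_j$ for all $j\in J$ and all approximate solutions $y$.

Suppose that $|p|\le\Gamma d$. For the rest of this section, divide the $j$th coordinate by $16\Gamma d_j$, keeping the names $W$, $p$, and $y$. This multiplies $Q$ by a positive constant and so preserves monotonicity. Now $\|p\|_\infty\le1/16$, and approximate solutions satisfy

$$0\le y\le e/16,\quad Q(y)=0,\quad y=p+v+\delta,\quad v\in W,\quad\|\delta\|_\infty\le\varepsilon/16. \tag{2}$$

Safety now means $y_j\le\Gamma\sqrt\varepsilon/16$. It is therefore enough to ensure

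$$y_j\le100n^2\sqrt\varepsilon\qquad(j\in J). \tag{3}$$

To obtain a starting point, we add an artificial pair $(\theta,\eta)$, in the manner of [18]. Put $r:=e-p$, and let $\mathcal A$ consist of all triples $(z,\theta,\eta)$ with

$$z=p+v+\theta r,\qquad\eta=1+(1-\theta)Q(r)-[v,r],\qquad v\in W,\ \theta\in\mathbb R. \tag{4}$$

This affine set has dimension $N:=n+1$ and contains $(e,1,1)$. It is monotone, because the difference of two of its points satisfies

$$Q(\Delta z)+\Delta\theta\,\Delta\eta=Q(\Delta v)\ge0. \tag{5}$$

**Lemma 3.2** *Let $(z,\theta,\eta)\in\mathcal A$ be positive, and suppose that $\theta\eta$ and all products $z_jz_{j'}$ lie in $[\varepsilon/2,3\varepsilon/2]$. Then every transversal $J$ with $z_j\le z_{j'}$ for $j\in J$ is safe.*

**Proof.** We have $Q(z)+\theta\eta\le3n\varepsilon\le1$. Applying (5) to the given point and $(e,1,1)$ yields $\|z\|_1\le n+2\le3n$.

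Let $y$ satisfy (2). Then $(y-\delta,0,\bar\eta)\in\mathcal A$ with $\bar\eta=1+Q(r)-[v,r]$. Since $\|v\|_\infty\le3/16$ and $15/16\le r_j\le17/16$, we have $\bar\eta>0$. Applying (5) to this point and $(z,\theta,\eta)$ gives

$$[z,y]\le Q(z)+\theta\eta+[z,\delta]+Q(y-\delta).$$

Here $[z,\delta]\le3n\varepsilon/16$ and $Q(y-\delta)=Q(\delta)-[y,\delta]\le3n\varepsilon/256$. Hence $[z,y]\le4n\varepsilon$.

All terms of $[z,y]$ are nonnegative, and $z_{j'}\ge\sqrt{\varepsilon/2}$ for $j\in J$. Thus $y_j\le6n\sqrt\varepsilon$, which implies (3). □

Such a point is produced by the short-step method of Kojima, Mizuno, and Yoshise [18]. We include its brief analysis.

**Proposition 3.3** *If $d$ is a scaling vector and $|p|\le\Gamma d$, a safe transversal can be computed with one Gaussian elimination and $O(\sqrt n\log\Gamma)$ Newton steps. For arbitrary $p$, the procedure still returns a transversal at this cost.*

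**Proof.** Compute a basis of the direction space of $\mathcal A$, and write the points of $\mathcal A$ as $(x,s)\in\mathbb R^{2N}$. Starting from $x=s=e$ and $\nu=1$, we maintain $x,s>0$ and $\|xs-\nu e\|\le\nu/4$.

Put $\nu^+:=\max\{\varepsilon,(1-1/(8\lceil\sqrt N\rceil))\nu\}$. A *Newton step* adds to $(x,s)$ the direction of $\mathcal A$ that satisfies

$$s\,\Delta x+x\,\Delta s=\nu^+e-xs. \tag{6}$$

This is a linear system of order $N$, and its right-hand side has norm at most $3\nu/8$. Divide (6) by $\sqrt{xs}$, take squared norms, and use $\Delta x^T\Delta s\ge0$. This gives

$$\sum_i\Big(\frac{s_i}{x_i}\Delta x_i^2+\frac{x_i}{s_i}\Delta s_i^2\Big)\le\frac4{3\nu}\|\nu^+e-xs\|^2\le\frac{3\nu}{16}.$$

The same estimate with right-hand side zero shows that (6) is nonsingular. We also obtain $|\Delta x|\le x/2$ and $|\Delta s|\le s/2$, so the new point is positive. Its residual is $\|\Delta x\,\Delta s\|\le3\nu/32\le\nu^+/4$.

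After $O(\sqrt n\log\Gamma)$ steps we have $\nu=\varepsilon$, and Lemma 3.2 applies. The bound on $p$ is used only in that lemma. □

## 4 Compression of Magnitudes and the Identification Method

We return to the original coordinates. The method maintains a scaling vector $d$ and a finite set $\Sigma\subset(0,\infty)$ of candidate magnitudes. Ratios are preserved near the candidates, and the ranges in between are collapsed.

**Definition 4.1** Let $\mathcal D:=\bigcup_{\sigma\in\Sigma}[\Gamma^{-30}\sigma,\Gamma^{30}\sigma]$. The *compression map* of $\Sigma$ is the odd function $\psi$ with $\psi(0)=0$ and

$$\psi(t):=\exp\int_{\mathcal D\cap(0,t]}\frac{\mathrm d\tau}\tau\qquad(t>0).$$

Thus $\psi(t)$ is the product of the endpoint ratios of the intervals that form $\mathcal D\cap(0,t]$. Its evaluation needs only rational operations and comparisons. The following properties are immediate.

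($\psi$1) We have $\psi(t)\ge1$ for $t>0$.

($\psi$2) We have $\psi(t)\le\psi(at)\le a\psi(t)$ for $t\ge0$ and $a\ge1$. In particular, $\lambda(t):=\psi(t)/t$ is nonincreasing on $(0,\infty)$.

($\psi$3) The function $\lambda$ is constant on every interval contained in $\mathcal D$.

($\psi$4) Adding one element to $\Sigma$ increases $\psi$ on $(0,\infty)$ by a factor of at most $\Gamma^{60}$.

We apply $\psi$ to a particular solution of $Az=b$. Order the columns of $A$ by nonincreasing $d_j$, and select each column that is not in the span of its predecessors. This gives the *greedy basis* $B$. Define

$$\bar z_B:=A_B^{-1}b,\qquad\bar z_j:=0\quad(j\notin B). \tag{7}$$

The vector $\bar z$ need not be nonnegative or complementary.

**Definition 4.2** An index $j$ is *visible* if $|\psi(\bar z_j)|\ge\varepsilon d_j$. A visible index is *resolved* if

$$\big[\Gamma^{-9}|\bar z_j|,\ \Gamma^9|\bar z_j|\big]\subset\mathcal D.$$

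At a resolved index, compression acts linearly over the relevant range. At an invisible index, the compressed entry is below the tolerance of Section 3. If every index is of one of these two kinds, the method works with the compressed data. Otherwise it adds a candidate.

**Algorithm 4.3** (Identification by Compression)

(S.0) Set $\Sigma:=\emptyset$ and $d:=e$.

(S.1) If $d_1d_{1'}<1$, return a transversal $J$ with $d_j<1$ for all $j\in J$, and STOP.

(S.2) Compute $\bar z$ from (7), and put $p:=\psi(\bar z)$.

(S.3) (*Insertion*) If some visible index $j$ is not resolved, add

$$\sigma:=\max\{|\bar z_i|:\ d_i\le d_j/\varepsilon\} \tag{8}$$

to $\Sigma$, replace $d$ by $\Gamma^{60}d$, and go to (S.1).

(S.4) (*Reduction*) Apply Proposition 3.3 to $(d,p)$ to obtain a transversal $J$. Replace $d_j$ by $d_j/\Gamma$ for all $j\in J$, and go to (S.1).

Throughout, $d$ is a scaling vector whose entries are integer powers of $\Gamma$. The candidate in (8) may be much larger than the entry $|\bar z_j|$ that caused the insertion. This choice is what limits the number of insertions.

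## 5 Convergence Analysis

In this section we assume that (C) is solvable and that

$$\Gamma\ge1600n^2\kappa. \tag{9}$$

Fix a basic solution $z^*$. For an elementary vector $g\in W$, call an index $j\in\operatorname{supp}g$ *blocking* if $g_j<0$ or $z_j^*=0$. Since $z^*$ is basic, every such $g$ has a blocking index. Put

$$\alpha(g):=\min\{d_j:\ j\in\operatorname{supp}g\},\qquad\beta(g):=\min\{d_j:\ j\text{ is blocking for }g\}.$$

We shall show that the algorithm maintains the two properties

$$\psi(z^*)\le d, \tag{I1}$$

$$\alpha(g)\ge\varepsilon\beta(g)\quad\text{for every elementary }g\in W. \tag{I2}$$

The first gives correctness, and the second controls the insertions. We begin by comparing $\bar z$ with $z^*$ in both directions.

**Lemma 5.1** *Suppose that* (I1) *and* (I2) *hold.*

(a) *If $\bar z_j\ne0$, there is an index $k$ with $d_k\le d_j$ and $|\bar z_j|\le n\kappa z_k^*$. Consequently, $|p|\le n\kappa d$.*

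(b) *For every index $k$, we have $z_k^*\le2n\kappa\max\{|\bar z_i|:\ d_i\le d_k/\varepsilon\}$.*

**Proof.** (a) Let $T:=A_B^{-1}A$, so that $\bar z_j=\sum_kT_{jk}z_k^*$ for $j\in B$. Since $B$ is greedy, $T_{jk}\ne0$ implies $d_k\le d_j$. The sum has at most $n$ nonzero terms, and $|T_{jk}|\le\kappa$. This gives the index $k$. By ($\psi$2) and (I1),

$$|p_j|\le n\kappa\psi(z_k^*)\le n\kappa d_j.$$

(b) The claim is clear if $z_k^*\le2|\bar z_k|$. Otherwise $z_k^*-\bar z_k\ge z_k^*/2$. Decompose $z^*-\bar z\in W$ as in Lemma 2.3(a). One summand $g$ satisfies $g_k\ge z_k^*/(2n)$. By (I2), it has a blocking index $i$ with $d_i\le d_k/\varepsilon$.

At this index, either $z_i^*=0$, or $g_i<0$ and hence $0\le z_i^*<\bar z_i$. In both cases $|g_i|\le|z_i^*-\bar z_i|\le|\bar z_i|$. Therefore $z_k^*\le2ng_k\le2n\kappa|\bar z_i|$. □

Since $\psi$ is nonlinear, $\psi(z^*)$ need not be close to $p+W$. We obtain a substitute by compressing each elementary vector as a whole.

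**Lemma 5.2** *Suppose that* (I1) *and* (I2) *hold and that every visible index is resolved. Then there are $v\in W$ and $y$ with $\operatorname{supp}y\subset\operatorname{supp}z^*$ such that, for all $j$,*

$$0\le y_j\le2nd_j,\qquad|y_j-p_j-v_j|\le4n\varepsilon d_j,\qquad\psi(z_j^*)\le\max\{2n\kappa y_j,\ 2\varepsilon d_j\}. \tag{10}$$

**Proof.** Write $z^*-\bar z=\sum_kg^k$ as in Lemma 2.3(a), with at most $n$ summands. Put

$$\gamma_k:=\|g^k\|_\infty,\qquad v:=\sum_k\lambda(\gamma_k)g^k\in W.$$

If $g_j^k\ne0$, then $|g_j^k|\le\gamma_k\le\kappa|g_j^k|$. Hence ($\psi$2) gives

$$\psi(|g_j^k|)/\kappa\le\lambda(\gamma_k)|g_j^k|\le\psi(|g_j^k|). \tag{11}$$

We define $y_j$ in three cases. In each of them, $z_j^*=0$ implies $y_j=0$.

*Case 1: $j$ is visible.* Put $a:=|\bar z_j|$ and $y_j:=\lambda(a)z_j^*$. Since $j$ is resolved, $\psi(t)=\lambda(a)t$ on $[\Gamma^{-9}a,\Gamma^9a]$. From

$$\psi(z_j^*)\le d_j\le\Gamma^8\psi(a)$$

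we conclude that $z_j^*\le\Gamma^8a$. As $\lambda$ is nonincreasing, it follows that $y_j\le\psi(z_j^*)\le d_j$. Lemma 5.1(a) and (9) also give

$$\psi(\Gamma^{-9}a)=\Gamma^{-9}|p_j|\le\varepsilon d_j. \tag{12}$$

If $z_j^*\ge\Gamma^{-9}a$, then $\psi(z_j^*)=y_j$. Otherwise $\psi(z_j^*)\le\varepsilon d_j$ by (12). This proves the first and third parts of (10).

For the second part, we use $p_j=\lambda(a)\bar z_j$ to write

$$y_j-p_j-v_j=\sum_k\big(\lambda(a)-\lambda(\gamma_k)\big)g_j^k.$$

If $g_j^k\ne0$, then $\gamma_k\le\kappa(z_j^*+a)\le\Gamma^9a$. So the $k$th term vanishes unless $\gamma_k<\Gamma^{-9}a$. In that event $\lambda(\gamma_k)\ge\lambda(a)$, and the term has absolute value at most $\psi(\gamma_k)\le\varepsilon d_j$ by (12). The sum is therefore bounded by $n\varepsilon d_j$.

*Case 2: $j$ is invisible and $z_j^*\le2|\bar z_j|$.* Put $y_j:=0$. Then $\psi(z_j^*)\le2\varepsilon d_j$. Since $|g_j^k|\le3|\bar z_j|$, inequality (11) gives $|p_j+v_j|\le(3n+1)\varepsilon d_j$.

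*Case 3: $j$ is invisible and $z_j^*>2|\bar z_j|$.* Now $z_j^*/2\le z_j^*-\bar z_j\le2z_j^*$, so all $g_j^k$ are nonnegative. Put $y_j:=v_j\ge0$. Then $|y_j-p_j-v_j|=|p_j|\le\varepsilon d_j$. By (11) and (I1), $y_j\le n\psi(2z_j^*)\le2nd_j$. Finally, some $k$ has $g_j^k\ge z_j^*/(2n)$, and (11) yields $y_j\ge\psi(z_j^*)/(2n\kappa)$. □

**Lemma 5.3** *Properties* (I1) *and* (I2) *hold whenever Algorithm 4.3 reaches* (S.1).

**Proof.** Initially $d=e$ and $\psi=1$ on $(0,\infty)$, so both hold. An insertion preserves (I1) by ($\psi$4). It preserves (I2) because all entries of $d$ are multiplied by the same factor.

Consider a reduction. Lemma 5.1(a) gives $|p|\le\Gamma d$, so the computed transversal $J$ is safe. The vector $y$ of Lemma 5.2 has $Q(y)=0$, since its support lies in that of $z^*$. It is thus an approximate solution. For $j\in J$, (10) and (9) give

$$\psi(z_j^*)\le\max\{2n\kappa\Gamma^{-2},\ 2\varepsilon\}\,d_j\le d_j/\Gamma.$$

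Hence (I1) is preserved.

Let $g$ be elementary. The reduction does not increase $\beta(g)$, and it decreases $\alpha(g)$ by a factor of at most $\Gamma$. If $\alpha(g)>\varepsilon\beta(g)$, then $\alpha(g)\ge\Gamma\varepsilon\beta(g)$, because both sides are powers of $\Gamma$. In this case (I2) persists for $g$.

It remains to treat $\alpha(g)=\varepsilon\beta(g)$. Multiply $g$ by a positive number so that $\|g\|_\infty=\alpha(g)$. Let $g^\circ$ be obtained from $g$ by setting its blocking entries to zero. Then

$$0\le g^\circ\le d,\qquad\operatorname{supp}g^\circ\subset\operatorname{supp}z^*,\qquad|g-g^\circ|\le\varepsilon d.$$

Thus $y+g^\circ$ is also an approximate solution, with $v+g$ in place of $v$.

Let $j\in\operatorname{supp}g$ satisfy $d_j=\alpha(g)$. This index is not blocking, since $\alpha(g)<\beta(g)$. Therefore

$$y_j+g_j^\circ\ge d_j/\kappa>\Gamma^{-2}d_j,$$

and safety implies $j\notin J$. All other indices in $\operatorname{supp}g$ have $d_j\ge\Gamma\alpha(g)$ before the reduction. Hence $\alpha(g)$ does not change, and (I2) is preserved. □

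We can now prove the interlacing property announced in the introduction.

**Lemma 5.4** *Algorithm 4.3 performs at most $2n$ insertions.*

**Proof.** Call the numbers $z_k^*/\Gamma$ and $\Gamma z_k^*$ with $z_k^*>0$ *marks*. There are at most $2n$ of them.

Consider an insertion of $\sigma$ caused by the index $j$, and put $a:=|\bar z_j|$, so that $\sigma\ge a>0$. All quantities below refer to the state before this insertion. By Lemma 5.1(a), there is an index $k$ with $d_k\le d_j$ and $a\le n\kappa z_k^*$. By Lemma 5.1(b) and (8), this index satisfies $z_k^*\le2n\kappa\sigma$. Applying Lemma 5.1(a) to an index that attains (8), we also find $k_1$ with $d_{k_1}\le d_j/\varepsilon$ and $\sigma\le n\kappa z_{k_1}^*$. Thus $\sigma$ lies strictly between two marks:

$$z_k^*/\Gamma<\sigma<\Gamma z_{k_1}^*. \tag{13}$$

We claim that the closed interval between these marks contains no earlier candidate $\tau\in\Sigma$. Since $j$ is not resolved, there is a point $t\in[\Gamma^{-9}a,\Gamma^9a]$ outside $\mathcal D$. Hence either $\Gamma^{30}\tau<t$ or $\Gamma^{-30}\tau>t$. In the first case,

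$$\tau<\Gamma^{-21}a\le n\kappa\Gamma^{-21}z_k^*<z_k^*/\Gamma.$$

In the second case, ($\psi$3), ($\psi$2), the visibility of $j$, and (I1) give

$$\psi(\tau)\ge\Gamma^{30}\psi(t)\ge\Gamma^{21}\psi(a)\ge\Gamma^{13}d_j\ge\Gamma^5d_{k_1}\ge\Gamma^5\psi(z_{k_1}^*)>\psi(\Gamma z_{k_1}^*).$$

So $\tau>\Gamma z_{k_1}^*$, and the claim is proved.

Consequently, every insertion adds a new element to $\Sigma$, and any two elements of $\Sigma$ have a mark strictly between them. By (13), there is also a mark below the smallest element. Hence $|\Sigma|\le2n$. □

**Theorem 5.5** *Let* (C) *be monotone and solvable, and let* (9) *hold. Then Algorithm 4.3 stops after at most $2n$ insertions and $240n+1$ reductions. Every basic solution vanishes on the transversal that it returns.*

**Proof.** The product $d_1d_{1'}$ starts at $1$. An insertion multiplies it by $\Gamma^{120}$, and a reduction divides it by $\Gamma$. The algorithm stops when it falls below $1$, so Lemma 5.4 gives the stated counts.

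For $j$ in the returned transversal, (I1) gives $\psi(z_j^*)\le d_j<1$. By ($\psi$1), $z_j^*=0$. The basic solution $z^*$ was arbitrary. □

## 6 Exact Solutions

Once a transversal has been identified, a system of linear inequalities remains. A second application of Algorithm 4.3 reduces it to a system of equations. We also remove the assumptions that $\kappa$ is known and that a solution exists.

**Theorem 6.1** *There is a deterministic algorithm which, given only the data $A,b$ of a monotone problem* (C), *computes an exact solution or determines that none exists. It uses rational operations and comparisons of real numbers. Its work consists of*

$$O\big(n^{3/2}\log(n+\kappa)\big)$$

*Newton steps and Gaussian eliminations, all on matrices of order $O(n)$, and $O(n^2)$ further operations for each of them.*

**Proof.** First suppose that (C) is solvable and that $\Gamma$ satisfies (9). Run Algorithm 4.3, and let $K$ be the complement of the returned transversal. The system $A_Kw=b$, $w\ge0$ is solvable, and each of its solutions, padded with zeros, solves (C). Number its variables $1,\dots,n$, and consider the linear program

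$$\text{minimize } \hat c^Tw\quad\text{subject to}\quad A_Kw=b,\ w\ge0,\qquad\hat c_i:=\Gamma^{-i}. \tag{14}$$

It has an optimal solution. By Lemma 2.3, its optimality conditions form a monotone problem with $n$ pairs and circuit imbalance at most $\kappa$. A second run of Algorithm 4.3 gives a set $F\subset K$ such that some optimal pair $(w^*,s^*)$ has $w^*=0$ outside $F$ and $s^*=0$ on $F$.

Suppose that the columns of $A_F$ were dependent. Then $\ker A_K$ would contain an elementary vector $g$ with support in $F$, and $\hat c^Tg=(s^*)^Tg=0$. If $i$ is the first index with $g_i\ne0$, however, then

$$\Big|\sum_{k>i}\hat c_kg_k\Big|\le\frac\kappa{\Gamma-1}\,\hat c_i|g_i|<\hat c_i|g_i|,$$

a contradiction. Hence $w_F^*$ is the unique solution of $A_Fw_F=b$, and one elimination finds it.

By Theorem 5.5 and Proposition 3.3, the whole attempt uses $O(n)$ eliminations and $O(n^{3/2}\log\Gamma)$ Newton steps.

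If $\kappa$ is unknown, start with $\Gamma=1600n^2$ and square $\Gamma$ after every unsuccessful attempt. An attempt is abandoned if it exceeds the counts of Theorem 5.5, if one of its linear systems is inconsistent, or if its result does not solve (C). Success occurs at the latest for the first $\Gamma$ that satisfies (9), and this value is at most $(1600n^2\kappa)^2$. The numbers $\log\Gamma$ grow geometrically, which gives the stated bound for solvable problems.

Finally, for a general monotone problem, first apply this method to the optimality conditions of

$$\text{minimize } e^Tz^-\quad\text{subject to}\quad Az^+-Az^-=b,\quad z^+,z^-\ge0. \tag{15}$$

This program always has an optimal solution, and its circuit imbalance is $\kappa$ by Lemma 2.3. By Lemma 2.1, (C) is solvable exactly when the optimal value of (15) is zero. □

Applying Theorem 6.1 to (1) gives a bound for the question with which we began.

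**Corollary 6.2** *Let $H$ be symmetric and positive semidefinite. An exact minimizer of* (P), *together with its active and degenerate indices, can be computed with $O(n^{3/2}\log(n+\kappa_H))$ Newton steps and Gaussian eliminations, for all $c$ and all finite bounds $l\le u$.*

If $H$ is a nonzero integer matrix, Lemma 2.3(b) and Cramer's rule show that $\kappa_H$ is at most the largest absolute value of a minor of $H$.

For (LP), put $\kappa^*:=\inf_D\kappa(\ker GD)$, where $D$ ranges over the positive diagonal matrices. Then $\kappa^*\le\bar\chi^*$. The next result uses the rescaling argument of [7], restricted to one root in each component in order to lower its cost.

**Corollary 6.3** *Exact primal and dual solutions of* (LP) *can be computed, or shown not to exist, with $O(n^{3/2}\log(n+\kappa^*))$ Newton steps and Gaussian eliminations.*

**Proof.** It suffices to rescale the columns of $G$ so that $\kappa(\ker G)\le(\kappa^*)^3$.

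Compute one tableau $T=G_B^{-1}G$. Join $i\in B$ and $k\notin B$ by an edge if $T_{ik}\ne0$, and choose a breadth-first tree in each component of this graph. Scale the columns of $G$ so that all tableau entries on tree edges have absolute value $1$. This takes $O(n^2)$ operations after the elimination.

The tree path from a root $i$ to another vertex $j$ has no chords. Consider the vectors of $\ker G$ that vanish at the nonbasic indices off this path and at the basic indices in its interior. They form a line, because each interior basic vertex gives one equation between its two neighbours on the path. A generator $g$ of this line is therefore elementary, and $|g_i|=|g_j|\ne0$.

Let $D$ be a positive diagonal matrix, and put $\bar\kappa:=\kappa(\ker GD)$. Since $D^{-1}g$ is elementary for $GD$, the ratio $D_{jj}/D_{ii}$ lies in $[1/\bar\kappa,\bar\kappa]$. Thus two diagonal entries of $D$ in the same component differ by a factor of at most $\bar\kappa^2$. Every elementary vector is supported in one component, so $\kappa(\ker G)\le\bar\kappa^3$. Taking the infimum over $D$ completes the proof. □

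## 7 Arithmetic Complexity

A greedy basis, and every other elimination used above, can be computed in $O(n^\omega)$ operations [15]. It remains to speed up the computation of a safe transversal. We use two results from the literature, each in the unit-cost model of its source.

**Theorem 7.1** (Jiang, Kyng, and Zöcklein [16, Theorem 2.2]) *Let $\varphi(t):=\sqrt{t^2+4}-2$, let $C\in\mathbb R^{N\times N}$ satisfy $\|C\|\le1$, and let $\|q\|\le N$. Suppose that $a=C\varphi(a)+q$ has a unique solution and that this solution satisfies $\|a\|_1\le N$. Then a randomized algorithm finds, in expected time $O(N^2\log^4N)$, a vector $\hat a$ with*

$$\|C\varphi(\hat a)+q-\hat a\|\le N^{-5},\qquad\|\hat a\|\le512N.$$

**Theorem 7.2** (van den Brand [2, Theorem 1.1]) *Let* (LP) *be feasible, with $\|x\|_1\le R$ on its feasible set, and let $0<\tau\le1$. A deterministic algorithm finds, in $O(n^{2.38}\log(n/\tau))$ operations, a vector $x\ge0$ such that $c^Tx$ exceeds the optimal value by at most $\tau R\|c\|_\infty$ and*

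$$\|Gx-h\|_1\le\tau\Big(R\sum_{i,j}|G_{ij}|+\|h\|_1\Big).$$

In Theorem 7.2, powers of $\log n$ have been absorbed in the exponent.

**Theorem 7.3**

(a) *A monotone problem* (C) *can be solved exactly, or recognized as unsolvable, by a randomized algorithm that is always correct and takes an expected number of $O(n^{\omega+1}\log(n+\kappa))$ operations.*

(b) *If $Q$ vanishes on $W$, the same can be done deterministically in $O(n^{3.38}\log(n+\kappa))$ operations.*

*Both statements apply to* (LP) *with $\kappa^*$ in place of $\kappa$.*

**Proof.** We replace Proposition 3.3 by procedures of cost $O(n^\omega\log\Gamma)$ and $O(n^{2.38}\log\Gamma)$, respectively. The proofs of Section 6 then give the assertions. We work in the normalized coordinates of (2).

(a) We carry over the long step of [16] to the monotone set $\mathcal A$. We may assume $N\ge12$, since Proposition 3.3 suffices for bounded $N$. Starting from $x=s=e$ and $\nu=1$, we maintain a positive point $(x,s)\in\mathcal A$ with $\|xs/\nu-e\|\le1/50$. Put $\nu^+:=\max\{\varepsilon,\nu/1.04\}$.

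Represent a point $(x^+,s^+)$ by $\xi:=x^+/x$ and $\zeta:=xs^+/\nu^+$. In these coordinates, monotonicity says that $\|\Delta\xi-\Delta\zeta\|\le\|\Delta\xi+\Delta\zeta\|$ for all directions of $\mathcal A$. Since $\mathcal A$ has dimension $N$, it is described by

$$\xi-\zeta=C(\xi+\zeta-2e)+q,\qquad\|C\|\le1. \tag{16}$$

The pair $(C,q)$ is computed in $O(N^\omega)$ operations. The current point is $(e,\zeta^0)$, where $\zeta^0=xs/\nu^+$ satisfies $\|\zeta^0-e\|_\infty\le1/15$. Hence $\|q\|\le2\|\zeta^0-e\|\le N$.

Through $a=\xi-\zeta$, the solutions of $a=C\varphi(a)+q$ correspond to the positive points of (16) with $\xi\zeta=e$. There is exactly one such point, since a strictly feasible monotone problem has a unique central path [18]. For this point, $(\xi-e)^T(\zeta-\zeta^0)\ge0$ gives $e^T(\xi+\zeta)\le31N/14$. As $|a_i|=\sqrt{(\xi_i+\zeta_i)^2-4}$ is concave and increasing in $\xi_i+\zeta_i$, we get

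$$\|a\|_1\le N\sqrt{(31/14)^2-4}\le N.$$

Thus Theorem 7.1 applies. Put $\rho:=C\varphi(\hat a)+q-\hat a$ and

$$\xi:=e+\tfrac12\big(\varphi(\hat a)+\hat a+\rho\big),\qquad\zeta:=e+\tfrac12\big(\varphi(\hat a)-\hat a-\rho\big).$$

This point satisfies (16) exactly. Moreover, $\xi\zeta-e=-\rho\hat a/2-\rho^2/4$, which has norm at most $256N^{-4}+N^{-10}\le1/50$. Since also $\xi+\zeta\ge2e$, the point is positive, and the invariant holds for $\nu^+$. After $O(\log\Gamma)$ such steps, Lemma 3.2 applies.

(b) The auxiliary problems (14) and (15) are linear programs, so $Q$ vanishes on $W$ in every call. We may also assume that an approximate solution exists. This is guaranteed by Lemma 5.2 under (9), and an attempt with smaller $\Gamma$ is abandoned if a call fails or exceeds its operation bound.

If $z-p=v+\delta$ with $v\in W$, then $Q(v)=0$ gives

$$|Q(z-p)|\le2n\|z-p\|_\infty\|\delta\|_\infty+n\|\delta\|_\infty^2. \tag{17}$$

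Let $\Pi$ be the orthogonal projection onto $W^\perp$, and define the polytopes

$$P(t):=\big\{z:\ 0\le z\le te,\ \ \|\Pi(z-p)\|_\infty\le tn\varepsilon,\ \ [z,p]-Q(p)\le tn\varepsilon\big\}.$$

We have $Q(z)=Q(z-p)+[z,p]-Q(p)$. Hence (2) and (17) show that every approximate solution lies in $P(1)$. Likewise, (17) with $\delta=\Pi(z-p)$ gives $Q(z)\le25n^2\varepsilon$ on $P(3)$.

Put $\rho:=10n\sqrt\varepsilon$ and $\vartheta:=1/(8n)$. Following a device of Freund, Roundy, and Todd [12], we maximize $\phi(z):=\sum_j\min\{z_j,\rho\}$ over $P(2)$. This is the linear program of maximizing $e^Tw$ subject to $z\in P(2)$, $0\le w\le z$, and $w\le\rho e$. With slack variables, it has $O(n)$ variables and full row rank, and its data and feasible set are bounded by a polynomial in $n$.

Theorem 7.2, with $\tau$ equal to $\varepsilon$ divided by a polynomial in $n$, makes both the objective error and the total violation at most $\varepsilon/8$. It therefore returns

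$$z\in P(2+\vartheta),\qquad\phi(z)\ge\max_{P(2)}\phi-\rho/8. \tag{18}$$

Let $J$ contain a smaller component of $z$ from each pair. Since $Q(z)\le25n^2\varepsilon$, we have $z_j\le\rho/2$ for $j\in J$.

Suppose that an approximate solution $y$ had $y_j\ge8n\rho$ for some $j\in J$. The point $(1-\vartheta)z+\vartheta y$ lies in $P(2)$. Compared with $z$, its $j$th term in $\phi$ is larger by at least $\rho/2$, and the other terms together are smaller by at most $2n\vartheta\rho=\rho/4$. This contradicts (18). Hence $y_j<80n^2\sqrt\varepsilon$, and $J$ is safe by (3). □

## 8 Final Remarks

For monotone linear complementarity problems, exact identification of an optimal complementary set requires only $O(n)$ approximate identifications, each with $O(\log(n+\kappa))$ digits of accuracy. This holds however close the solution is to being degenerate. Monotonicity enters Theorem 5.5 only through the computation of safe transversals, so any faster procedure for that task improves the total bound directly.

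The results have limits. They count operations on real numbers, and we have not analyzed rounding errors or bit lengths. The method is not strongly polynomial, since $\kappa$ can be arbitrarily large. The number $\kappa_H$ depends on nonprincipal minors and is not controlled by the spectral condition number of $H$. The constants were chosen for short proofs, and we report no numerical experiments. It remains open whether the exponent $3/2$ can be lowered, and whether a comparable compression exists for nonquadratic objective functions.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh: *Interior point methods are not worse than simplex*. Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022, pp. 267–277.

[2] J. van den Brand: *A deterministic linear program solver in current matrix multiplication time*. Proceedings of the 31st ACM-SIAM Symposium on Discrete Algorithms, 2020, pp. 259–278.

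[3] S. Chubanov: *A polynomial projection algorithm for linear feasibility problems*. Mathematical Programming 153, 2015, pp. 687–713.

[4] T.F. Coleman and Y. Li: *On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds*. Mathematical Programming 67, 1994, pp. 189–224.

[5] R.W. Cottle, J.-S. Pang, and R.E. Stone: *The Linear Complementarity Problem*. Academic Press, Boston, 1992.

[6] B. Cui, H. Li, and X. Miao: *Extending Tardos's theorem to separable convex quadratic programming*. arXiv:2610.07465, 2026.

[7] D. Dadush, S. Huiberts, B. Natura, and L.A. Végh: *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*. Mathematical Programming 204, 2024, pp. 135–206.

[8] D. Dadush, Z.K. Koh, B. Natura, N. Olver, and L.A. Végh: *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*. arXiv:2610.26073, 2026.

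[9] D. Dadush, B. Natura, and L.A. Végh: *Revisiting Tardos's framework for linear programming: Faster exact solutions using approximate solvers*. Proceedings of the 61st IEEE Symposium on Foundations of Computer Science, 2020, pp. 931–942.

[10] F. Facchinei, A. Fischer, and C. Kanzow: *On the accurate identification of active constraints*. SIAM Journal on Optimization 9, 1998, pp. 14–32.

[11] A. Frank and É. Tardos: *An application of simultaneous Diophantine approximation in combinatorial optimization*. Combinatorica 7, 1987, pp. 49–65.

[12] R.M. Freund, R. Roundy, and M.J. Todd: *Identifying the set of always-active constraints in a system of linear inequalities by a single linear program*. Working paper, Sloan School of Management, MIT, 1985.

[13] F. Granot and J. Skorin-Kapov: *Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm*. Mathematical Programming 46, 1990, pp. 225–236.

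[14] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich: *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*. Mathematical Programming 86, 1999, pp. 615–635.

[15] O.H. Ibarra, S. Moran, and R. Hui: *A generalization of the fast LUP matrix decomposition algorithm and applications*. Journal of Algorithms 3, 1982, pp. 45–56.

[16] S. Jiang, R. Kyng, and G. Zöcklein: *Solving linear programs in truly matrix multiplication time*. arXiv:2612.24403, 2026.

[17] C. Kanzow and A. Klug: *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*. Computational Optimization and Applications 35, 2006, pp. 177–197.

[18] M. Kojima, S. Mizuno, and A. Yoshise: *A polynomial-time algorithm for a class of linear complementarity problems*. Mathematical Programming 44, 1989, pp. 1–26.

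[19] R.D.C. Monteiro and T. Tsuchiya: *A variant of the Vavasis–Ye layered-step interior-point algorithm for linear programming*. SIAM Journal on Optimization 13, 2003, pp. 1054–1079.

[20] R.T. Rockafellar: *The elementary vectors of a subspace of $R^N$*. In: *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969, pp. 104–127.

[21] É. Tardos: *A strongly polynomial algorithm to solve combinatorial linear programs*. Operations Research 34, 1986, pp. 250–256.

[22] S.A. Vavasis and Y. Ye: *A primal-dual interior point method whose running time depends only on the constraint matrix*. Mathematical Programming 74, 1996, pp. 79–120.
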